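\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{An Asymptotically Sharp Lower Bound for the Smoothing Error in Time-Invariant Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\ef}{e_{\mathrm{fil}}}
\newcommand{\es}{e_{\mathrm{sm}}}
\newcommand{\Jf}{J_{\mathrm{fil}}}
\newcommand{\Js}{J_{\mathrm{sm}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

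\begin{document}
\maketitle

\begin{abstract}
The smoothing error of a continuous-time linear Gaussian model has the law of an Ornstein--Uhlenbeck process. We determine how small this process can be in comparison with the Kalman--Bucy filtering error. We consider stabilizable and detectable models with constant coefficients, a $d$-dimensional state and no exponentially unstable mode, and we measure errors in the observed signal, relative to the observation noise. In the steady state, smoothing reduces the mean square error by a factor of at most $\pi d$, for any number of sensors and any signal-to-noise ratio. The supremum of this factor is $\pi d-\log(4\pi e d)+o(1)$ as $d\to\infty$, whereas integrated Brownian motion gives $2d$. When the initial state is known, the time-integrated errors differ by a factor of at most $5\pi d$ on every finite horizon.
\end{abstract}

\section{Introduction}

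A smoother uses observations that a filter has not yet seen, and it is natural to ask how much these observations can be worth. We study this question for the model
\begin{align}
\label{eq-X} dX_t&=aX_t\,dt+b\,dV_t,\\
\label{eq-Y} dY_t&=cX_t\,dt+\sigma\,dW_t.
\end{align}
Here $X$ is $d$-dimensional, the Gaussian vector $X_0$ and the Brownian motions $V$ and $W$ are independent, and $\sigma\sigma^\top$ is positive definite. We write $\mathcal{Y}_t$ for the $\sigma$-field generated by $\{Y_s\}_{s\le t}$.

\citet{Kurisaki} proved that the \emph{smoothing error} $\{X_s-E[X_s|\mathcal{Y}_t]\}_{0\le s\le t}$ is distributed as an explicit Ornstein--Uhlenbeck process $\{\xi_{s;t}\}$, and proposed to use this process for pathwise sampling and for confidence bands. At $s=t$ it has the law of the \emph{filtering error}. Before that time it is smaller, and our aim is to bound it from below.

We measure the error in the observed signal $cX$ by $E|(\sigma\sigma^\top)^{-1/2}c\,\xi_{s;t}|^2$. Let the coefficients be constant and the model stabilizable and detectable. Then this quantity has a limit $\ef$ as $s=t\to\infty$, and a limit $\es$ as $s\to\infty$ and $t-s\to\infty$.

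For stationary signals, spectral formulas for $\es$ and $\ef$ go back to \citet{Wiener} and \citet{YJ}. \citet{AC} bounded the ratio $\ef/\es$ in terms of the peak signal-to-noise ratio, and \citet{MT} studied it in high noise. \citet{GSV} showed that the filtering error is an average of smoothing errors over signal-to-noise ratios. No absolute bound on the ratio exists: \citet{Laverick} showed that it equals $p$ for the spectrum $|\omega|^{-p}$. Within the model \eqref{eq-X}--\eqref{eq-Y} this gives the value $2d$, attained by $(d-1)$-times integrated Brownian motion. To our knowledge, the largest ratio allowed by a given state dimension has not been determined.

Suppose that no eigenvalue of $a$ has positive real part. We prove that
\begin{align}\label{eq-intro-1}
\es\ge\frac{\ef}{\pi d},
\end{align}
whatever the dimensions of $V$ and $Y$ and whatever the noise level. The constant $\pi$ cannot be lowered. More precisely, over these models,
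\begin{align}\label{eq-intro-2}
\sup\frac{\ef}{\es}=\pi d-\log(4\pi e d)+o(1)\qquad(d\to\infty).
\end{align}
Stable models with scalar $V$ and $Y$ already give this expansion. Thus the power-law examples fall short of the optimum by a factor tending to $\pi/2$. If $a$ has unstable eigenvalues, \eqref{eq-intro-1} remains true after twice the sum of their real parts is subtracted from $\ef$.

The pathwise representation allows us to pass to finite horizons. For the same models, with no unstable eigenvalue and with $X_0$ known, the integrated filtering error on any interval $[0,t]$ is at most $5\pi d$ times the integrated smoothing error. We do not claim that $5\pi$ is optimal. For time-dependent coefficients, which \citet{Kurisaki} allows, no such bound holds even when $d=1$.

The proofs reduce the problem to one about rational functions, and they use several classical devices. A level set is mapped onto an interval by a measure-preserving transformation of \citet{Boole}, in the manner of \citet{SW}. The resulting first-order estimate is akin to the estimates for comb maps found in spectral theory and in Remez inequalities \citep{KK,TY}. The examples are variants of the inverse Chebyshev filter, built from Bernstein--Szeg\H{o} polynomials \citep[Section 2.6]{Szego}. The constant term in the upper bound comes from the logarithmic potential of the semicircle law \citep{ST}.

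Section~\ref{sec-low} treats scalar observations in low dimensions and shows where the value $2d$ first fails. Section~\ref{sec-bound} proves \eqref{eq-intro-1}, and Section~\ref{sec-optimal} proves \eqref{eq-intro-2}. Finite horizons are the subject of Section~\ref{sec-finite}. Section~\ref{sec-further} discusses confidence bands and the need for the assumptions.

\section{Low-dimensional Cases}\label{sec-low}

We first look at cases that can be computed by hand. Let $V$ and $Y$ be scalar, let $\sigma=1$, and let $a$ have no eigenvalue with positive real part. Put $S(\omega)=|c(i\omega I-a)^{-1}b|^2$. Then $1+S(\omega)=|p(i\omega)/q(i\omega)|^2$, where
\[
q(z)=\det(zI-a)=z^d+q_1z^{d-1}+\dots+q_d,\qquad p(z)=z^d+p_1z^{d-1}+\dots+p_d,
\]
and the zeros of $p$ lie in the open left half-plane. In particular $q_j\ge0$ and $p_j>0$. The classical formulas, which are recalled in Proposition~\ref{prop-spectral} and Appendix~\ref{app-spectral}, read
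\[
\ef=\frac1{2\pi}\int_\R\log(1+S)\,d\omega=p_1-q_1,\qquad
\es=\frac1{2\pi}\int_\R\frac{S}{1+S}\,d\omega .
\]

For $d=1$ we get $\es=(p_1^2-q_1^2)/(2p_1)\ge\ef/2$. For $d=2$, write $|p(i\omega)|^2-|q(i\omega)|^2=n_1\omega^2+n_0$. Both $n_1=p_1^2-q_1^2-2(p_2-q_2)$ and $n_0=p_2^2-q_2^2$ are nonnegative, and therefore
\[
\es=\frac{n_1+n_0/p_2}{2p_1}\ge\frac{n_1+2(p_2-q_2)}{4p_1}=\frac{p_1^2-q_1^2}{4p_1}\ge\frac{\ef}{4}.
\]

Now let the state consist of a Brownian motion and its iterated integrals:
\begin{align}\label{eq-chain}
dX^1_t=dV_t,\qquad dX^{j+1}_t=X^j_t\,dt\quad(j<d),\qquad dY_t=\sum_{j=1}^dc_jX^j_t\,dt+dW_t .
\end{align}
This model is controllable, it is observable when $c_d\ne0$, and $S(\omega)=|\sum_jc_j(i\omega)^{-j}|^2$. If only $X^d$ is observed, integration by parts gives $\ef=2d\,\es$. Hence the two bounds above are attained, and one might expect $2d$ to be the answer in general.

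This fails for $d=3$. If $X^1+18X^3$ is observed, then
\[
S(\omega)=\frac{(\omega^2-18)^2}{\omega^6},\qquad p(z)=z^3+5z^2+12z+18 .
\]
The integrals $(2\pi)^{-1}\int\omega^{2j}|p(i\omega)|^{-2}d\omega$ equal $5/1512$, $1/84$ and $1/7$ for $j=0,1,2$. Thus $\ef=5$, $\es=11/14$, and
\[
\frac{\ef}{\es}=\frac{70}{11}>6 .
\]

The example indicates what an extremal spectrum looks like. The integrand of $\es$ saturates where $S$ is large, while that of $\ef$ keeps growing. So $S$ should be very large on one band and very small outside it, and real zeros of $S$ help to separate the two regimes. The next section shows how far a function of degree $2d$ can go in this direction.

\section{Lower bound for the smoothing error}\label{sec-bound}

From now on $V$, $W$ and $Y$ have arbitrary dimensions. Unless stated otherwise, the coefficients are constant, $(a,b)$ is stabilizable and $(c,a)$ is detectable. Multiplying $Y$ by $(\sigma\sigma^\top)^{-1/2}$, we assume that $\sigma\sigma^\top=I$.

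We recall the representation in \citet[Theorem 3.7]{Kurisaki}. Let $\phi(s;t)$ be the negative semidefinite solution of
\begin{align}\label{eq-phi}
\partial_s\phi=-\phi bb^\top\phi-a^\top\phi-\phi a+c^\top c,\qquad\phi(t;t)=0 .
\end{align}
Given $\mathcal{Y}_t$, the smoothing error has the law of the centered Gaussian process
\begin{align}\label{eq-xi}
d_s\xi_{s;t}=\{a+bb^\top\phi(s;t)\}\xi_{s;t}\,ds+b\,d\tilde V_s ,
\end{align}
where the Brownian motion $\tilde V$ is independent of $\xi_{0;t}$. If $\gamma(s)=\Var(X_s|\mathcal{Y}_s)$ is the Kalman--Bucy covariance, then
\begin{align}\label{eq-two-filter}
\Var(\xi_{s;t})=\gamma(s)^{1/2}\bigl(I-\gamma(s)^{1/2}\phi(s;t)\gamma(s)^{1/2}\bigr)^{-1}\gamma(s)^{1/2};
\end{align}
see the proof of Proposition 4.3 there.

We also use standard facts on Riccati equations \citep[Chapters 3 and 4]{KS}. The matrix $\gamma(s)$ is monotone in $\gamma(0)$, and it converges to an equilibrium $\gamma_\infty$ that does not depend on $\gamma(0)$. The matrix $-\phi(s;t)$ increases to an equilibrium $\Pi$ as $t-s\to\infty$. Both $a-\gamma_\infty c^\top c$ and $a-bb^\top\Pi$ are \emph{stable}, meaning that all their eigenvalues have negative real part.

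By \eqref{eq-two-filter}, $\Var(\xi_{s;t})$ has a limit $\Sigma_\infty$ as $s,t-s\to\infty$, and
\[
\ef=\tr(c\gamma_\infty c^\top),\qquad\es=\tr(c\Sigma_\infty c^\top).
\]
Put
\[
G(z)=c(zI-a)^{-1}b,\qquad\Lambda=2\sum_\lambda\max(\re\lambda,0),
\]
where $\lambda$ runs over the eigenvalues of $a$, counted with multiplicity.

\begin{proposition}\label{prop-spectral}
Write $G=G(i\omega)$. There are real monic polynomials $p$ and $q$ of degree $d$ such that $\det(I+GG^*)=|p(i\omega)/q(i\omega)|^2$. Moreover,
\[
\ef=\Lambda+\frac1{2\pi}\int_\R\log\det(I+GG^*)\,d\omega,\qquad
\es=\frac1{2\pi}\int_\R\tr\{GG^*(I+GG^*)^{-1}\}\,d\omega .
\]
\end{proposition}

These formulas are known; see \citet{Braslavsky} for the role of $\Lambda$. A short proof is included in Appendix~\ref{app-spectral}.

The degree of a rational function is its number of poles on the Riemann sphere $\Ch$, counted with multiplicity. Let $\cS_d$ be the set of nonzero real rational functions of degree at most $2d$ that are nonnegative on $\R$ and vanish at infinity. For $S\in\cS_d$ define
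\[
L(S)=\int_\R\log(1+S)\,dx,\qquad M(S)=\int_\R\frac{S}{1+S}\,dx .
\]
Both integrals are finite. A dilation of $x$ preserves $\cS_d$ and the ratio $L/M$.

\begin{lemma}\label{lem-reduction}
If $L(S)\le CM(S)$ for all $S\in\cS_d$, then $\ef\le\Lambda+C\es$ for every model with state dimension $d$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop-spectral}, the function $S=\det(I+GG^*)-1$ is either zero or in $\cS_d$. In the first case $\ef=\Lambda$. In the second case $2\pi(\ef-\Lambda)=L(S)$. If $x_j\in[0,1)$ are the eigenvalues of $GG^*(I+GG^*)^{-1}$, then
\[
\frac{S}{1+S}=1-\prod_j(1-x_j)\le\sum_jx_j .
\]
Hence $M(S)\le2\pi\es$.
\end{proof}

We now compare the size of a rational function on a set with its size off that set. Let $\Delta=\bigcup_j[\alpha_j,\beta_j]$ be a finite union of disjoint nondegenerate compact intervals with total length $|\Delta|=2$, and let $\Delta^c=\R\setminus\Delta$. Set
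\[
\Phi(z)=\prod_j\frac{z-\beta_j}{z-\alpha_j}=\exp\int_\Delta\frac{dx}{x-z},\qquad w(z)=\frac{1+\Phi(z)}{1-\Phi(z)} .
\]
For $\im z>0$, the imaginary part of the integral lies in $(0,\pi)$. Hence the real rational function $w$ maps the upper half-plane into itself. Also $w(z)=z+O(1)$ at infinity, and $w^{-1}([-1,1])=\Delta$. It follows that $w(z)=z+m_0-\sum_{j\ge1}m_j/(z-x_j)$ with real $m_0,x_j$ and with $m_j>0$ for $j\ge1$. In particular $w'\ge1$ on the real line, away from the poles. Boole's theorem states that such a function preserves Lebesgue measure:
\begin{align}\label{eq-Boole}
\int_\R f(w(x))\,dx=\int_\R f(x)\,dx\qquad(f\in L^1(\R)).
\end{align}

Let $v(\zeta)=\zeta-\sqrt{\zeta^2-1}$ be the conformal map of $\Ch\setminus[-1,1]$ onto the unit disc with $v(\infty)=0$, and put
\[
K_0(\zeta)=\frac{\zeta}{\sqrt{\zeta^2-1}}-1=\frac{2v(\zeta)^2}{1-v(\zeta)^2},\qquad K=K_0\circ w .
\]
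The function $K$ is holomorphic on $\Ch\setminus\Delta$, where $\re K>-1$. It is $O(|z|^{-2})$ at infinity and has inverse square root singularities at the endpoints of $\Delta$. Its boundary values from the upper half-plane are
\[
K=\rho:=\frac{|w|}{\sqrt{w^2-1}}-1\ \text{ on }\Delta^c,\qquad
K=-1-ik,\quad k:=\frac{w}{\sqrt{1-w^2}}\ \text{ on }\Delta .
\]
The weight $\rho$ is positive except at the finitely many poles of $w$. By \eqref{eq-Boole} and $dv/d\zeta=-K_0$,
\begin{align}\label{eq-integrals}
\begin{split}
&\int_\Delta k^+dx=\int_\Delta k^-dx=1,\qquad\int_{\Delta^c}\rho\,dx=2,\\
&\int_{\Delta^c}\rho\log\rho\,dx=2\int_0^1\log\frac{2v^2}{1-v^2}\,dv=-2\log2 .
\end{split}
\end{align}
Likewise, $\int_{\Delta^c}\rho^{3/2}dx$ is finite and does not depend on $\Delta$. Define
\[
\cT(u)=\int_\Delta u\,dx-\int_{\Delta^c}\rho u\,dx .
\]
This functional vanishes on constants.

\begin{lemma}\label{lem-identity}
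Let $h$ be holomorphic in the upper half-plane and continuous up to $\R$, except at finitely many points. Suppose that $h$ grows at most logarithmically at these points and at infinity. Then
\[
\cT(\re h)=\int_\Delta k\,\im h\,dx .
\]
\end{lemma}
\begin{proof}
Apply Cauchy's theorem to $Kh$ on a large half-disc, indented at the exceptional points and at the endpoints of $\Delta$. The contributions of all circular arcs tend to zero, so $\int_\R Kh\,dx=0$. The real part of this identity is the assertion.
\end{proof}

\begin{lemma}\label{lem-rational}
Every nonzero rational function $R$ of degree at most $n$ satisfies $\cT(\log|R|)\le\pi n$.
\end{lemma}
\begin{proof}
Put $\Psi(y)=\int_{\Delta\cap(-\infty,y)}k\,dx$. Then $\inf\Psi\le0\le\sup\Psi$, and \eqref{eq-integrals} gives $\sup\Psi-\inf\Psi\le1$.

Let $\im z_0\le0$. The function $x\mapsto\arg(x-z_0)$ is nonincreasing from $\pi$ to $0$. Hence it equals $\pi\nu((x,\infty))$ almost everywhere, for some probability measure $\nu$. Lemma~\ref{lem-identity} with $h(z)=\log(z-z_0)$ and Fubini's theorem give
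\[
\cT(\log|\cdot-z_0|)=\pi\int\Psi\,d\nu\in[\pi\inf\Psi,\ \pi\sup\Psi].
\]
The inclusion also holds for $\im z_0>0$, because $|x-z_0|=|x-\bar z_0|$. Since $R$ has at most $n$ finite zeros and at most $n$ finite poles, we obtain $\cT(\log|R|)\le\pi n(\sup\Psi-\inf\Psi)\le\pi n$.
\end{proof}

Call $\tau>0$ a \emph{regular level} of $S\in\cS_d$ if $S'\ne0$ at every real solution of $S=\tau$. All but finitely many levels are regular. At a regular level, the set $\{S\ge\tau\}$, in which we include the real poles, is either empty or a finite union of disjoint nondegenerate compact intervals. Applying the lemmas to these sets gives the first main result.

\begin{theorem}\label{thm-bound}
Every $S\in\cS_d$ satisfies $L(S)\le\pi d\,M(S)$. Consequently, every stabilizable and detectable model with constant coefficients and state dimension $d$ satisfies
\[
\es\ge\frac{\ef-\Lambda}{\pi d}.
\]
\end{theorem}
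\begin{proof}
We claim that, at every regular level $\tau$,
\begin{align}\label{eq-level}
\int_\R\log^+(S/\tau)\,dx\le\pi d\,|\{S\ge\tau\}| .
\end{align}
We may suppose that $\Delta=\{S\ge\tau\}$ is nonempty and, after a dilation, that $|\Delta|=2$. Since $\log(S/\tau)<0$ on $\Delta^c$, the left-hand side is at most $\cT(\log(S/\tau))$. By Lemma~\ref{lem-rational} this is at most $2\pi d$, which proves the claim.

Now integrate \eqref{eq-level} against $(1+\tau)^{-2}d\tau$, and use
\[
\int_0^\infty\frac{\log^+(S/\tau)}{(1+\tau)^2}\,d\tau=\log(1+S),\qquad\int_0^S\frac{d\tau}{(1+\tau)^2}=\frac S{1+S}.
\]
This gives $L(S)\le\pi d\,M(S)$. The second assertion follows from Lemma~\ref{lem-reduction}.
\end{proof}

\section{The optimal constant}\label{sec-optimal}

Let $C_d$ be the least constant such that $\ef\le\Lambda+C_d\,\es$ for all the models of Theorem~\ref{thm-bound}. Let $C_d'\le C_d$ be the corresponding constant for models with stable $a$ and scalar $V$ and $Y$. Throughout this section,
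\[
\kappa_d=\pi d-\log(4\pi ed),\qquad\theta=\frac1{\pi d}.
\]
We begin with the examples.

\begin{proposition}\label{prop-example}
We have $\liminf_{d\to\infty}(C_d'-\kappa_d)\ge0$.
\end{proposition}
\begin{proof}
Take $\Delta=[-1,1]$, so that $w(z)=z$. Fix an even real polynomial $D(v)=\sum_{j=0}^JD_jv^j$ with $D_0>0$ and no zero in the closed unit disc. For $n=d-1>J$, put $Q_n=2\sum_jD_jT_{n-j}$, where $T_j$ are the Chebyshev polynomials. Then $Q_n$ has degree $n$ and the parity of $n$, and
\[
Q_n\Bigl(\frac{v+v^{-1}}2\Bigr)=v^{-n}D(v)+v^nD(1/v).
\]
Define $c_1,\dots,c_d$ by
\[
\sum_{j=1}^dc_jz^{-j}=\sqrt{\theta/2}\;i^{-n}z^{-1}Q_n(i/z).
\]
These numbers are real by parity, and $c_d\ne0$. The model \eqref{eq-chain} with these coefficients has
\[
S(\omega)=|G(i\omega)|^2=\frac{\theta}{2\omega^2}\,Q_n(1/\omega)^2 .
\]

Replacing $a$ by $a-\epsilon I$ gives a stable model with spectrum $S_\epsilon(\omega)=|G(\epsilon+i\omega)|^2$, for which $\ef/\es=L(S_\epsilon)/M(S_\epsilon)$. As $\epsilon\downarrow0$, Fatou's lemma gives $\liminf L(S_\epsilon)\ge L(S)$, and dominated convergence gives $M(S_\epsilon)\to M(S)$. Hence $C_d'\ge L(S)/M(S)$.

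We estimate this ratio as $d\to\infty$ with $D$ fixed. For real $\omega\ne0$ let
\[
g(\omega)=\omega^{-2}|D(v(1/\omega))|^2 .
\]
When $|\omega|>1$, this means $\omega^{-2}|D(e^{i\psi})|^2$ with $\cos\psi=1/\omega$. We have
\[
Q_n(\cos\psi)^2=2|D(e^{i\psi})|^2+2\re\{e^{-2in\psi}D(e^{i\psi})^2\}.
\]
The Riemann--Lebesgue lemma therefore gives
\begin{align}\label{eq-example-M}
M(S)\le2+\int_{\Delta^c}S\,d\omega=2+\frac\theta2\int_{-1}^1Q_n(x)^2dx
=2+\theta\Bigl(\int_{\Delta^c}g\,d\omega+o(1)\Bigr).
\end{align}

For $0<|\omega|<1$ the number $v=v(1/\omega)$ is real, and
\[
S(\omega)=\frac\theta2\,g(\omega)\,v^{-2n}(1+B_n)^2,\qquad B_n=\frac{v^{2n}D(1/v)}{D(v)} .
\]
The maximum principle gives $|B_n|\le|v|^{2n-J}$. Hence $\int_\Delta\log(1+B_n)\,d\omega\to0$, by dominated convergence with the integrable bound $-\log(1-|v|)$. Next,
\[
\int_\Delta\log\frac1{|v|}\,d\omega=2\int_0^1\operatorname{arcosh}(1/\omega)\,d\omega=\pi .
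\]
Finally, apply Lemma~\ref{lem-identity} to $h(z)=2\log D(v(1/z))-2\log z$. Its real part on $\R$ is $\log g$. Its imaginary part is $-2\pi$ on $(-1,0)$ and $0$ on $(0,1)$. Thus $\cT(\log g)=2\pi$. Altogether,
\begin{align}\label{eq-example-L}
L(S)\ge\int_\Delta\log S\,d\omega=2\pi d+2\log\frac\theta2+\int_{\Delta^c}\rho\log g\,d\omega+o(1).
\end{align}
Dividing \eqref{eq-example-L} by \eqref{eq-example-M}, we obtain
\begin{align}\label{eq-example-ratio}
C_d'\ge\pi d-\log(2\pi d)+\frac12\int_{\Delta^c}(\rho\log g-g)\,d\omega+o(1).
\end{align}

It remains to choose $D$. If $g$ were equal to $\rho$, the third term in \eqref{eq-example-ratio} would be $-\log(2e)$ by \eqref{eq-integrals}, and this would give $\kappa_d$. The equality $g=\rho$ corresponds to $|D(e^{i\psi})|^2=F_0(\psi)$, where
\[
F_\eta(\psi)=\frac1{(\eta+|\sin\psi|)(1+|\sin\psi|)} .
\]
For $\eta>0$, the function $F_\eta$ is a uniform limit of strictly positive cosine polynomials in $2\psi$. By the Fej\'er--Riesz theorem, each of these equals $|D(e^{i\psi})|^2$ for an admissible $D$. The integrals $\int_{\Delta^c}g$ and $\int_{\Delta^c}\rho\log g$ converge along this approximation. By monotone convergence, their limits tend to $\int_{\Delta^c}\rho$ and $\int_{\Delta^c}\rho\log\rho$ as $\eta\downarrow0$. So the third term can be made arbitrarily close to $-\log(2e)$.
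\end{proof}

In these examples $S$ oscillates on $\Delta^c$, and its local geometric mean is half its local arithmetic mean. An upper bound based on Jensen's inequality would miss this factor $2$. To recover it, we apply Lemma~\ref{lem-rational} to a family of small perturbations of $S$ and then average. The following lemma allows perturbations that are not rational. It is proved in Appendix~\ref{app-perturbation}.

\begin{lemma}\label{lem-perturbation}
Let $\Delta$ be as in Section~\ref{sec-bound}, and let $S\in\cS_d$ satisfy $S\ge\tau>2$ on $\Delta$. Let $f$ be holomorphic on $\Ch\setminus\Delta$, with $|f|\le1$ and $f(\bar z)=\overline{f(z)}$. Suppose that $f$ extends continuously to $\Delta$ from the upper half-plane. Then
\[
\int_\Delta\log S\,dx\le2\pi d+\int_{\Delta^c}\rho\log|S-f|\,dx+\frac8\tau .
\]
\end{lemma}

\begin{proposition}\label{prop-upper}
As $d\to\infty$, we have $\sup_{S\in\cS_d}L(S)/M(S)\le\kappa_d+o(1)$.
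\end{proposition}
\begin{proof}
Let $d$ be large. All error terms below are uniform in $S\in\cS_d$.

\emph{Step 1: reduction to one level set.} Choose a regular level $\tau\in[d^2,2d^2]$. Put $\Delta=\{S\ge\tau\}$ and $\ell=1+\log(1+2d^2)$. The elementary inequality
\begin{align}\label{eq-elementary}
\log(1+x)\le\{1+\log(1+x)\}\frac{x}{1+x}\qquad(x\ge0)
\end{align}
shows that $\log(1+S)\le\ell S/(1+S)$ on $\Delta^c$. If $\Delta$ is empty, then $L(S)/M(S)\le\ell\le\kappa_d$. Otherwise we dilate so that $|\Delta|=2$, and set
\[
m=\int_{\Delta^c}\frac S{1+S}\,dx .
\]
Then $M(S)\ge2-2d^{-2}+m\ge1$ and $L(S)\le\int_\Delta\log S\,dx+2d^{-2}+\ell m$. Therefore
\begin{align}\label{eq-defect}
L(S)-\kappa_dM(S)\le\int_\Delta\log S\,dx-2\kappa_d-(\kappa_d-\ell)m+O(d^{-1}).
\end{align}
By \eqref{eq-level}, $\int_\Delta\log S\,dx\le2\pi d+2\log\tau$. For large $d$, the right-hand side of \eqref{eq-defect} is thus at most $4\ell-2dm$. So we may assume that
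\begin{align}\label{eq-m}
m\le2\ell/d .
\end{align}
In that case $(\kappa_d-\ell)m=\pi dm+o(1)$, and it suffices to prove
\begin{align}\label{eq-goal}
\int_\Delta\log S\,dx\le2\kappa_d+\pi dm+o(1).
\end{align}

\emph{Step 2: averaging over perturbations.} Let $\mu(dy)=(2\pi)^{-1}\sqrt{4-y^2}\,dy$ on $[-2,2]$. Its potential $\int\log|x-y|\,\mu(dy)$ equals $x^2/4-1/2$ on $[-2,2]$ and is at most $x^2/4-1/2$ on the rest of $\R$ \citep[Section IV.5]{ST}. Define
\[
U(u)=\int\log|u-y^2/2|\,\mu(dy)\qquad(u\ge0).
\]
Writing $u=x^2/2$ and factoring $x^2-y^2$ gives the first of the bounds
\begin{align}\label{eq-U}
U(u)\le u-1-\log2,\qquad U(u)\le\log(u+2),
\end{align}
and the second is immediate.

Put $r=K/(1+K/d)$. Since $\re K>-1\ge-d/2$, this function is holomorphic on $\Ch\setminus\Delta$ and satisfies $|r|\le d$. It extends continuously to $\Delta$ from above, with the value $d$ at the endpoints. On $\Delta^c$ we have
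\[
\frac1r=\frac1\rho+\frac1d .
\]
For $|y|\le2$, the function $f=\theta ry^2/2$ has modulus at most $2/\pi$, so Lemma~\ref{lem-perturbation} applies to it. We integrate the resulting inequality against $\mu(dy)$. The order of integration may be exchanged, because the integrand is at most $\rho\log(\tau+1)$. This gives
\[
\int_\Delta\log S\,dx\le2\pi d+\int_{\Delta^c}\rho\log(\theta r)\,dx+\int_{\Delta^c}\rho\,U\Bigl(\frac S{\theta r}\Bigr)dx+o(1).
\]
Since $r\le\rho$ on $\Delta^c$, it follows from \eqref{eq-integrals} that
\begin{align}\label{eq-averaged}
\int_\Delta\log S\,dx\le2\pi d-2\log(2\pi d)+\int_{\Delta^c}\rho\,U\Bigl(\frac S{\theta r}\Bigr)dx+o(1).
\end{align}

\emph{Step 3: the remaining integral.} Let
\[
B=\{x\in\Delta^c:\ S(x)>d^{-1/2}\ \text{ or }\ \rho(x)>d^{1/2}\}.
\]
By Markov's inequality and \eqref{eq-m},
\[
|B|\le(1+d^{1/2})m+2d^{-1/2}=O(d^{-1/2}\log d).
\]
H\"older's inequality then gives $\int_B\rho\,dx\le\|\rho\|_{3/2}|B|^{1/3}=O(d^{-1/7})$.

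On $B$ we use the second bound in \eqref{eq-U}, together with $S+2\theta r\le\tau+1$ and $\rho\log(1/r)\le\rho\log(1+1/\rho)\le1$. We obtain
\[
\int_B\rho\,U\Bigl(\frac S{\theta r}\Bigr)dx\le\log\frac{\tau+1}\theta\int_B\rho\,dx+|B|=o(1).
\]
On $\Delta^c\setminus B$ we have
\[
\frac{\rho S}{\theta r}=\pi d\Bigl(1+\frac\rho d\Bigr)S\le\pi d\,(1+d^{-1/2})^2\frac S{1+S}.
\]
Hence the first bound in \eqref{eq-U} and \eqref{eq-m} give
\begin{align*}
\int_{\Delta^c\setminus B}\rho\,U\Bigl(\frac S{\theta r}\Bigr)dx
&\le\pi dm(1+d^{-1/2})^2-\log(2e)\Bigl(2-\int_B\rho\,dx\Bigr)\\
&=\pi dm-2\log(2e)+o(1).
\end{align*}
Inserting these two estimates into \eqref{eq-averaged} proves \eqref{eq-goal}.
\end{proof}

Lemma~\ref{lem-reduction} and the two propositions together give the second main result.

\begin{theorem}\label{thm-optimal}
The least constant $C_d$ such that $\ef\le\Lambda+C_d\,\es$ for all stabilizable and detectable models with constant coefficients and state dimension $d$ satisfies
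\[
C_d=\pi d-\log(4\pi ed)+o(1)\qquad(d\to\infty).
\]
The same expansion holds for the subclass in which $a$ is stable and $V$ and $Y$ are scalar.
\end{theorem}

The models with $\Lambda=0$ lie between these two classes, so \eqref{eq-intro-2} follows.

\section{Finite horizons}\label{sec-finite}

We turn to the integrated errors
\[
\Jf(t)=\int_0^t\tr(c\gamma(s)c^\top)\,ds,\qquad\Js(t)=E\int_0^t|c\,\xi_{s;t}|^2ds .
\]
In \eqref{eq-xi}, the law of $X_0$ enters only through the initial value $\xi_{0;t}$. This makes its influence on $\Js$ easy to bound.

\begin{proposition}\label{prop-initial}
Changing the Gaussian law of $X_0$ changes $\Js(t)$ by at most $d$. For every such law and every $t>0$,
\[
\Js(t)\ge t\,\es-d\ge\frac{t(\ef-\Lambda)}{C_d}-d .
\]
\end{proposition}
\begin{proof}
Let $\alpha(s)$ solve $\alpha'=(a+bb^\top\phi(s;t))\alpha$ with $\alpha(0)=I$. Then $\xi_{s;t}$ is the sum of $\alpha(s)\xi_{0;t}$ and an independent centered process whose law does not depend on that of $X_0$. By \eqref{eq-phi},
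\[
(\alpha^\top\phi\alpha)'=\alpha^\top(c^\top c+\phi bb^\top\phi)\alpha,
\qquad\text{so}\qquad\int_0^t\alpha^\top c^\top c\,\alpha\,ds\preceq-\phi(0;t).
\]
Put $N=-\gamma(0)^{1/2}\phi(0;t)\gamma(0)^{1/2}\succeq0$. By \eqref{eq-two-filter}, the contribution of $\alpha(s)\xi_{0;t}$ to $\Js(t)$ lies between $0$ and $\tr\{N(I+N)^{-1}\}\le d$. This proves the first assertion.

If $\gamma(0)=\gamma_\infty$, then $\gamma(s)=\gamma_\infty$ for all $s$. Since $-\phi(s;t)\preceq\Pi$, formula \eqref{eq-two-filter} gives $\Var(\xi_{s;t})\succeq\Sigma_\infty$. Thus $\Js(t)\ge t\,\es$ for this initial law, and the second assertion follows from the first.
\end{proof}

The additive constant matters on short horizons. It can be removed when the initial state is known.

\begin{theorem}\label{thm-finite}
Consider a stabilizable and detectable model with constant coefficients and state dimension $d$. Suppose that $\Lambda=0$ and that $X_0$ is deterministic. Then, for every $t>0$,
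\[
\Jf(t)\le C_d\,\{\Js(t)+d\}\qquad\text{and}\qquad\Jf(t)\le5\pi d\,\Js(t).
\]
\end{theorem}
\begin{proof}
Since $\gamma(0)=0$, we have $\gamma(s)\preceq\gamma_\infty$ and $\Jf(t)\le t\,\ef$. Proposition~\ref{prop-initial} now gives the first inequality. As $C_d\le\pi d$, the first inequality implies the second when $\Js(t)\ge d/4$. We therefore assume that $\Js(t)<d/4$.

Consider the operator
\[
(Au)(s)=\int_0^sc\,e^{(s-s')a}\,b\,u(s')\,ds'
\]
between the spaces of vector-valued square-integrable functions on $[0,t]$. The covariance operator of $cX$ is $AA^*$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. The Karhunen--Lo\`eve expansion splits the observation into independent scalar Gaussian channels with signal-to-noise ratios $\lambda_j$. By the theorem of \citet{Duncan}, $\Jf(t)$ is twice the mutual information between $cX$ and $Y$ on $[0,t]$. Hence
\begin{align}\label{eq-KL}
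\Js(t)=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad\Jf(t)=\sum_j\log(1+\lambda_j).
\end{align}
We shall show that $\lambda_1\le e^{14d}$.

Let $\delta=d/t$, and let $\mathcal{D}$ denote multiplication by $e^{-\delta s}$. Consider the stable model with coefficients $(a-\delta I,\,b,\,e^{-d}c)$ and deterministic initial state, and mark its quantities with a tilde. Its operator is $\tilde A=\mathcal{D}A(e^{-d}\mathcal{D}^{-1})$. Both outer factors are contractions, so the singular values of $\tilde A$ do not exceed those of $A$. Hence $\tilde J_{\mathrm{sm}}(t)<d/4$ by \eqref{eq-KL}. Proposition~\ref{prop-initial} and $C_d\le\pi d$ then give
\[
\tilde e_{\mathrm{fil}}\le\frac{5\pi d^2}{4t}.
\]

The transfer function of this model is $\tilde G(z)=e^{-d}G(z+\delta)$. With $\|\cdot\|$ denoting the operator norm, the function $\log^+\|\tilde G\|^2$ is bounded and subharmonic in the right half-plane, and continuous up to the imaginary axis. On that axis it is at most $\log\det(I+\tilde G\tilde G^*)$. The Poisson kernel at distance $\delta$ from the axis is at most $1/(\pi\delta)$, so Proposition~\ref{prop-spectral} yields
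\[
\log^+\|\tilde G(\delta+i\omega)\|^2\le\frac{2\pi\tilde e_{\mathrm{fil}}}{\pi\delta}\le\frac{5\pi d}2\qquad(\omega\in\R).
\]
The operator $\mathcal{D}^2A\mathcal{D}^{-2}$ is a truncated convolution with transfer function $G(z+2\delta)=e^d\tilde G(z+\delta)$. By Plancherel's theorem,
\[
\lambda_1=\|A\|^2\le e^{4d}\|\mathcal{D}^2A\mathcal{D}^{-2}\|^2\le e^{6d}\sup_\omega\|\tilde G(\delta+i\omega)\|^2\le e^{(6+5\pi/2)d}\le e^{14d}.
\]
Finally, \eqref{eq-elementary} and \eqref{eq-KL} give
\[
\Jf(t)\le(1+\log2+14d)\,\Js(t)\le5\pi d\,\Js(t),
\]
because $15+\log2<5\pi$.
\end{proof}

\begin{remark}
As $t\to\infty$, we have $\Jf(t)/t\to\ef$ and $\Js(t)/t\to\es$. So the best factor valid for all horizons lies between $\pi d-\log(4\pi ed)+o(1)$ and $5\pi d$. We do not know whether it is asymptotic to $\pi d$.
\end{remark}

\section{Further Consequences}\label{sec-further}

We close with an application and with three examples that delimit the results.

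\begin{itemize}
\item \textbf{Width of simultaneous confidence bands.}
Let $Y$ be scalar, and suppose that $\Lambda=0$, $\es>0$ and $\gamma(0)=\gamma_\infty$. We use the following consequence of \citet{Pickands}. If $Z$ is a linear functional of a centered stationary Ornstein--Uhlenbeck process with stable drift, and $\Var(Z_0)>0$, then $\max_{s\le t}|Z_s|/\sqrt{2\Var(Z_0)\log t}\to1$ in probability. This applies to the filtering error. For any $\eta>0$, the band of half-width $(1+\eta)\sqrt{2\ef\log t}$ around the filter therefore covers $\{cX_s\}_{s\le t}$ with probability tending to one.

Now take any band with a $\mathcal{Y}_t$-measurable continuous center and a deterministic half-width $h_t$ that does not depend on $s$. By the inequality of \citet{TWAnderson}, applied conditionally on $\mathcal{Y}_t$, its coverage is at most $P(\max_{s\le t}|c\,\xi_{s;t}|\le h_t)$. As $t'\uparrow\infty$, the conditional covariance kernel of $\{X_s\}_{s\le t}$ given $\mathcal{Y}_{t'}$ decreases in the positive semidefinite order. By \eqref{eq-xi} and \eqref{eq-two-filter}, its limit is the kernel of the stationary Ornstein--Uhlenbeck process with drift matrix $a-bb^\top\Pi$ and covariance $\Sigma_\infty$. A second use of Anderson's inequality bounds the coverage by the corresponding probability for this process. If the coverage stays bounded away from zero, it follows that
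\[
\liminf_{t\to\infty}\frac{h_t}{\sqrt{2\ef\log t}}\ge\sqrt{\frac{\es}{\ef}}\ge\frac1{\sqrt{\pi d}} .
\]
This limits in particular the constant-width bands obtained by pathwise sampling, as proposed in \citet[Section 5]{Kurisaki}.

\item \textbf{Time-dependent coefficients.}
Take $d=1$, $a=0$, $\sigma=1$, $X_0=0$, $b(s)=\beta1_{[0,1]}(s)$ and $c(s)=1_{(1,2]}(s)$. The observed signal is a single Gaussian variable of variance $\beta^2$, seen for one unit of time. Thus $\Jf(2)=\log(1+\beta^2)$ and $\Js(2)=\beta^2/(1+\beta^2)<1$. No bound in terms of $d$ alone holds for time-dependent coefficients.

\item \textbf{Unstable modes.}
For $d=1$, $c=\sigma=1$ and $a>0$, we have $\ef=a+\sqrt{a^2+b^2}$ and $\es=b^2/(2\sqrt{a^2+b^2})$. As $b\to0$, these tend to $\Lambda=2a$ and to $0$. So the term $\Lambda$ in Theorem~\ref{thm-bound} cannot be replaced by a smaller multiple of itself.

\item \textbf{Unknown initial state.}
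For $d=1$, $a=0$ and $b=c=\sigma=1$, we have $\Jf(t)=\log(\cosh t+\gamma(0)\sinh t)$. This is unbounded in $\gamma(0)$, whereas $\Js(t)$ is bounded in $\gamma(0)$ by Proposition~\ref{prop-initial}. Theorem~\ref{thm-finite} therefore does not extend to arbitrary initial laws.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop-spectral}}\label{app-spectral}

The equilibria satisfy
\[
a\gamma_\infty+\gamma_\infty a^\top+bb^\top=\gamma_\infty c^\top c\gamma_\infty,\qquad
a^\top\Pi+\Pi a+c^\top c=\Pi bb^\top\Pi .
\]
Write $\mathcal{R}=(i\omega I-a)^{-1}$, which exists for all but finitely many $\omega$. Put $H_1=I+c\mathcal{R}\gamma_\infty c^\top$ and $H_2=I+b^\top\Pi\mathcal{R}b$. Multiply the first equation by $c\mathcal{R}$ on the left and by its adjoint on the right. Multiply the second by $\mathcal{R}b$ on the right and by its adjoint on the left. This gives the return difference identities
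\[
H_1H_1^*=I+GG^*,\qquad H_2^*H_2=I+G^*G .
\]

Let $q(z)=\det(zI-a)$ and $p(z)=\det(zI-a+\gamma_\infty c^\top c)$. Then $\det H_1=p(i\omega)/q(i\omega)$, which proves the first assertion. Comparing traces also gives $p_1-q_1=\ef$ in the notation of Section~\ref{sec-low}. For complex $\lambda$ and $\lambda'$,
\[
\lim_{\Omega\to\infty}\frac1{2\pi}\int_{-\Omega}^{\Omega}\log\Bigl|\frac{i\omega-\lambda'}{i\omega-\lambda}\Bigr|^2d\omega=|\re\lambda'|-|\re\lambda| .
\]
The zeros $\lambda'$ of $p$ lie in the left half-plane, so $\sum|\re\lambda'|=\ef-\tr a$. Pairing them with the eigenvalues $\lambda$ of $a$, we find
\[
\frac1{2\pi}\int_\R\log\det(I+GG^*)\,d\omega=\ef-\sum_\lambda(\re\lambda+|\re\lambda|)=\ef-\Lambda .
\]

For the last formula, put $\bar a=a-bb^\top\Pi$. Integrate the covariance equation of \eqref{eq-xi} over $[s,s+1]$ and let $s,t-s\to\infty$. This gives $\bar a\Sigma_\infty+\Sigma_\infty\bar a^\top+bb^\top=0$, and hence $\Sigma_\infty=\int_0^\infty e^{s\bar a}bb^\top e^{s\bar a^\top}ds$. Since $c(i\omega I-\bar a)^{-1}b=GH_2^{-1}$, Plancherel's theorem yields
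\[
\es=\frac1{2\pi}\int_\R\tr\{G(I+G^*G)^{-1}G^*\}\,d\omega=\frac1{2\pi}\int_\R\tr\{GG^*(I+GG^*)^{-1}\}\,d\omega .
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem-perturbation}}\label{app-perturbation}

Choose a bounded open neighborhood $\mathcal{O}\subset\mathbb{C}$ of $\Delta$, symmetric about $\R$, on which $|S|>2$. With the principal branch of the logarithm, the function $\chi=\log(1-f/S)$ is holomorphic on $\mathcal{O}\setminus\Delta$. It extends continuously to $\Delta$ from above, and $|\chi|\le2/\tau$ there.

Cauchy's integral formula gives a decomposition
\[
\chi=h+h_1\quad\text{on }\mathcal{O}\setminus\Delta,
\]
where $h$ is holomorphic on $\Ch\setminus\Delta$ with $h(\infty)=0$, and $h_1$ is holomorphic on $\mathcal{O}$. By Liouville's theorem the decomposition is unique. Hence $h$ and $h_1$ inherit the symmetry $\chi(\bar z)=\overline{\chi(z)}$, and $h_1$ is real on $\Delta$. It follows that $h$ extends to a bounded continuous function on the closed upper half-plane, with $\im h=\im\chi$ on $\Delta$. Lemma~\ref{lem-identity} and \eqref{eq-integrals} give
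\[
|\cT(\re h)|\le\frac2\tau\int_\Delta|k|\,dx=\frac4\tau .
\]

Now define
\[
R=(S-f)e^{-h}\ \text{ on }\Ch\setminus\Delta,\qquad R=Se^{h_1}\ \text{ on }\mathcal{O}.
\]
The two definitions agree on $\mathcal{O}\setminus\Delta$. Thus $R$ is a nonzero meromorphic function on $\Ch$, and so it is rational. It has the same poles as $S$, with the same multiplicities, so its degree is at most $2d$. Taking boundary values from above and using Lemma~\ref{lem-rational}, we obtain
\[
\cT(\log|S-f|)=\cT(\log|R|)+\cT(\re h)\le2\pi d+\frac4\tau .
\]
On $\Delta$ we have $\log S=\log|S-f|-\re\chi\le\log|S-f|+2/\tau$. Since $|\Delta|=2$, the lemma follows.\qed

\end{document}
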